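\documentclass[aps,prl,onecolumn,letterpaper]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Inference for growing trees with nonlinear attachment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The past of a growing tree can be inferred efficiently when all of its histories are equally probable, as they are under uniform and linear preferential attachment. Nonlinear rules have been treated by reweighting, which we show can require exponentially many samples. In this Letter we give polynomial-time algorithms that compute the likelihood, sample histories, and estimate arrival times to any prescribed accuracy. They apply to every tree and to every concave or convex attachment kernel, including $k^\gamma$ for all real $\gamma$. In the equiprobable case we also reduce the cost of the exact arrival-time distributions of all $n$ nodes to $\Ord(n^2)$, and that of their means to $\Ord(n)$. Both costs are optimal.
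\end{abstract}

\maketitle

A transmission tree, a phylogeny, or a thread of replies is often recorded long after it began to grow. One then wants to know which node came first, when the others arrived, and what rule decided where they attached. Under a growth model, each of these questions is answered by a sum over the orders in which the tree could have been built, and there can be factorially many such orders.

Earlier work deals with these sums in three ways. The first is exact counting, which applies when all histories are equally probable. Shah and Zaman \cite{SZ} found the distribution of the first node in linear time. Cantwell, St-Onge, and Young \cite{CSY} obtained the arrival-time distributions of all nodes in $\Ord(qn^2)$ operations, where the excess degree $q$ can be of order $n$, and gave a fast uniform sampler. Crane and Xu \cite{CX} and Tim\'ar \emph{et al.}~\cite{Timar} developed this setting further. The second way is to reweight histories drawn from a convenient distribution \cite{Wiuf,BRO,Young,CSY}. This is how Ref.~\cite{CSY} fits the nonlinear kernel $k^\gamma$ \cite{KRL}, but it comes with no useful bound on the number of samples. The third is to avoid the sums, by using centrality rankings \cite{BGLS,BBJ} or a pseudolikelihood \cite{GV}. These estimators have statistical guarantees, but they deliver neither the likelihood nor the posterior. To our knowledge, no polynomial-time method for either object on all trees was known for any exponent other than $\gamma=0$ and $\gamma=1$. We give one for every exponent.

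Let $G$ be a tree with $n\ge3$ nodes and degrees $d_v$. A \emph{history} $H$ is an ordering of the nodes in which, for each $t$, the first $t$ nodes form a subtree $G_t$. Node $i$ has arrival time $\tau_i\in\{0,\dots,n-1\}$. A \emph{kernel} is a positive function $f$ on the positive integers. It is concave or convex if $f(k+1)-f(k)$ is nonincreasing or nondecreasing, respectively. The first two nodes are joined by an edge. After that, the node added to $G_t$ picks a given node of degree $k$ with probability $f(k)/W_t$, where $W_t=\sum_{v\in G_t}f(\deg_{G_t}v)$. Node $v$ is picked once at each degree below $d_v$, so
\begin{equation}
P(G,H)=C\prod_{t=2}^{n-1}\frac1{W_t},\qquad C=\prod_v\prod_{k=1}^{d_v-1}f(k).
\label{eq:joint}
\end{equation}
The likelihood is $L=\sum_HP(G,H)$. (The probability of the unlabeled shape is $L/|\mathrm{Aut}\,G|$, and the divisor does not depend on $f$.) The posterior is $\pi(H)=P(G,H)/L$, and $p_i(t)$ is the posterior probability that $\tau_i=t$. For affine $f$ the $W_t$ do not depend on $H$, and $\pi$ is uniform.

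Our first result speeds up the exact method of Ref.~\cite{CSY} in its own setting.

\medskip\noindent\textbf{Theorem 1.} \emph{If $\pi$ is uniform, then on any tree all $n^2$ probabilities $p_i(t)$ can be computed exactly in $\Ord(n^2)$ arithmetic operations, and all $n$ means $\langle\tau_i\rangle$ in $\Ord(n)$.}
\medskip

Both bounds match the size of the output. Our main result drops the assumption of uniformity. By an \emph{approximation scheme} we mean a randomized algorithm that returns a quantity to within a factor $1\pm\eps$, with probability at least $3/4$, in time polynomial in the input length and $1/\eps$. Taking the median of $\Ord(\log(1/\eta))$ runs lowers the failure probability to $\eta$.

\medskip\noindent\textbf{Theorem 2.} \emph{Let the input be any tree $G$ and the rational values $f(1),\dots,f(n)$, written in binary, of any concave or convex kernel. There is an approximation scheme for $L$. Moreover, in time polynomial in the input length and $1/\eps$, one can}
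\begin{itemize}
\item[(a)] \emph{draw a history whose law is within total variation distance $\eps$ of $\pi$, and likewise draw the remainder of a history given any intermediate snapshot $G_s$ with $s\ge2$;}
\item[(b)] \emph{estimate all the $p_i(t)$ to within $\pm\eps$, with probability at least $3/4$.}
\end{itemize}
\emph{The same holds for $f(k)=k^\gamma$ with any real $\gamma$, in time polynomial in $n$, $1/\eps$, and $|\gamma|$.}
\medskip

Reweighting uniform samples cannot achieve this. In the Supplemental Material we prove that it needs $e^{\Omega(n)}$ samples for every $\gamma\notin\{0,1\}$, even on trees of maximum degree three.

The proof of Theorem 2 uses two known algorithms.
\begin{itemize}
\item[(V)] There is an approximation scheme for the volume of a convex body in $\mathbb R^m$, given a membership oracle, a ball inside the body, and a ball containing it. The input length counts $m$ and the binary descriptions of the balls. This is due to Dyer, Frieze, and Kannan \cite{DFK}.
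\item[(M)] There is an approximation scheme for the number of common bases of two matroids of equal rank on the same ground set, given their independence oracles. This appears in 2026 preprints of OpenAI \cite{OAI} and of Chen and Liu (Theorem 1.2 of Ref.~\cite{CL}).
\end{itemize}
Concave kernels need only (V), and convex kernels only (M).

We begin with Theorem 1. As in Ref.~\cite{CSY}, let $N_i$ be the set of neighbors of $i$, and let $n_{i\to j}$ be the size of the branch that contains $j$ when edge $(i,j)$ is cut. For $1\le t\le n$, let $A_{i\to j}(t)$ be the probability that $G_t$ lies entirely in this branch. Since $G_t$ is connected, it misses node $i$ exactly when it lies in one of the branches at $i$. Therefore
\begin{equation}
R_i(t):=\Pr(\tau_i\ge t)=\sum_{j\in N_i}A_{i\to j}(t),\qquad p_i(t)=R_i(t)-R_i(t+1),
\label{eq:tail}
\end{equation}
with $R_i(0)=1$.

The algorithm first finds the $p_i(0)$ from the known ratio $p_j(0)/p_i(0)=n_{i\to j}/n_{j\to i}$ for neighbors \cite{SZ,CSY}. Summing them over branches gives every $A_{i\to j}(1)$, in linear time overall. It then advances $t$ using
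\begin{equation}
(n-t)\big[A_{i\to j}(t)-A_{i\to j}(t+1)\big]
=n_{j\to i}\Big[A_{i\to j}(t)-\sum_{k\in N_j\setminus i}A_{j\to k}(t)\Big].
\label{eq:step}
\end{equation}
The sum on the right equals $R_j(t)-A_{j\to i}(t)$, so each time step costs $\Ord(n)$ whatever the degrees.

To prove Eq.~\eqref{eq:step}, note that the bracket on the left is the probability that node $i$ arrives at time $t$ and attaches to $j$. The bracket on the right is the probability that $G_t$ contains $j$ but not $i$. By the hook-length formula for forests, any such $G_t$ has $(n-t)!/\prod_{v\notin G_t}n_v$ completions, where $n_v$ counts $v$ and the nodes beyond it as seen from $G_t$. Adding $i$ removes $n-t$ from the numerator and $n_i=n_{j\to i}$ from the denominator. So $i$ comes next with probability $n_{j\to i}/(n-t)$, which is the sampling rule of Ref.~\cite{CSY}, and Eq.~\eqref{eq:step} follows.

For the means, put $B_{i\to j}=\sum_{t=1}^nA_{i\to j}(t)$ and sum Eq.~\eqref{eq:step} over $1\le t<n$. The left side becomes $nA_{i\to j}(1)-B_{i\to j}$. As $A_{i\to j}(n)=0$, we obtain
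\begin{equation}
B_{i\to j}=\frac{nA_{i\to j}(1)+n_{j\to i}\sum_{k\in N_j\setminus i}B_{j\to k}}{1+n_{j\to i}},
\qquad
\langle\tau_i\rangle=\sum_{j\in N_i}B_{i\to j}.
\label{eq:means}
\end{equation}
Root the tree anywhere. A sweep up from the leaves evaluates Eq.~\eqref{eq:means} on the edges that point away from the root. A sweep down evaluates it on the others, each sum being the total at $j$ minus one term. This takes $\Ord(n)$ operations and proves Theorem 1. For node $A$ of the five-node example in the supplement of Ref.~\cite{CSY}, the formula gives a mean of $82/28$, in agreement with the enumeration there.

We turn to Theorem 2, and first reduce all of its claims to the computation of a single quantity. Call a subtree $S$ of $G$ with $s\ge2$ nodes a \emph{seed}. A \emph{bridge} is an order in which the remaining nodes can be added to it. Define
\begin{equation}
Z_S=\sum_{\text{bridges from }S}\ \prod_{t=s}^{n}\frac1{W_t}.
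\end{equation}
The numbers $W_s$ and $W_n$ are the same for all these bridges. A history consists of a first edge $e$, an order for its two ends, and a bridge from $e$. Hence
\begin{equation}
L=2CW_n\sum_eZ_e,\qquad Z_S=\frac1{W_s}\sum_{i\notin S,\ i\text{ adjacent to }S}Z_{S+i}\quad(S\ne G).
\end{equation}
One can thus sample from $\pi$ as follows. Choose the first edge with probability proportional to $Z_e$, and order its ends with a fair coin. Then repeatedly add a node $i$ to the current subtree $S$ with probability proportional to $Z_{S+i}$. Starting from a snapshot instead gives the conditional law in (a).

Suppose we have an approximation scheme for $Z_S$. This gives one for $L$ at once. Following Jerrum, Valiant, and Vazirani \cite{JVV}, run the sampler with estimates of relative error $\eps/(4n)$ and failure probability $\eps/(2n^2)$. At most $n^2$ estimates are needed. When they are accurate, each of the fewer than $n$ steps errs by at most $\eps/(2n)$ in total variation. This proves (a). Claim (b) follows by averaging $\Ord(\eps^{-2}\log n)$ samples of accuracy $\eps/2$ and applying Hoeffding's inequality.

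For $f(k)=k^\gamma$, round each difference $f(k+1)-f(k)$ upward to $b$ binary places, keeping the differences monotone. The kernel stays positive and keeps its concavity or convexity. Its first $n$ values change by a relative amount $\Ord(n^{1+|\gamma|}2^{-b})$. Each $P(G,H)$ involves fewer than $2n$ factors, so $b=\Ord((1+|\gamma|)\log(n/\eps))$ is enough to change each of them by only a factor $1+\Ord(\eps)$.

It remains to approximate $Z_S$. The obstacle is that each $W_t$ couples all parts of the tree. We remove this coupling by passing to continuous time, a classical device in the study of urns and growing trees \cite{AK,RTV}.

Direct the edges outside $S$ away from $S$, so that each node $i\notin S$ has a parent. Give each such node an \emph{age} $a_i$, and give all the nodes of $S$ a common age $a_o$. There are $m=n-s+1$ variables. Let $K\subset[0,\infty)^m$ be the cone in which no node is older than its parent.

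Attaching to a node of degree $k$ raises $W_t$ by
\begin{equation}
\delta_k=f(1)+f(k+1)-f(k).
\end{equation}
These increments are positive. Indeed, a positive concave kernel is nondecreasing, while a convex one has $\delta_k\ge\delta_1=f(2)$. In particular $W_s\le W_t\le W_n$. The $j$th child of $v$ to arrive raises $W_t$ by $\delta_{v,j}=\delta_{k_v+j-1}$, where $k_v=\deg_Sv$ for $v\in S$ and $k_v=1$ otherwise. Writing $a_{v,1}\ge a_{v,2}\ge\cdots$ for the sorted ages of the children of $v$, define the energy
\begin{equation}
E(a)=W_sa_o+\sum_v\sum_j\delta_{v,j}\,a_{v,j}.
\label{eq:energy}
\end{equation}

Up to a set of measure zero, $K$ is tiled by the cones $K_H$ in which the ages decrease along the bridge $H$. In $K_H$, call the sorted ages $a_o=x_s\ge x_{s+1}\ge\dots\ge x_n$ and put $x_{n+1}=0$. Then
\begin{equation}
E=W_sx_s+\sum_{t=s+1}^n(W_t-W_{t-1})x_t=\sum_{t=s}^nW_t\,(x_t-x_{t+1}).
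\label{eq:gaps}
\end{equation}
The gaps $x_t-x_{t+1}$ range freely over $[0,\infty)$, and changing variables to them has unit Jacobian. So $\int_{K_H}e^{-E}=\prod_tW_t^{-1}$, and
\begin{equation}
Z_S=\int_Ke^{-E(a)}\,da.
\label{eq:integral}
\end{equation}
Under the density $e^{-E}/Z_S$ on $K$, the order of the ages is a posterior bridge. Given that bridge, the gaps are independent exponential variables with rates $W_t$.

For a \emph{concave} kernel, the algorithm applies (V) to the set $Q=\{a\in K:E(a)\le1\}$ and uses
\begin{equation}
Z_S=m!\,\operatorname{vol}(Q).
\label{eq:volume}
\end{equation}
This identity holds because, by Eq.~\eqref{eq:gaps}, $Q\cap K_H$ is a simplex of volume $\prod_tW_t^{-1}/m!$.

To see that (V) applies, note that concavity of $f$ gives $\delta_{v,1}\ge\delta_{v,2}\ge\cdots$. By the rearrangement inequality, the inner sum in Eq.~\eqref{eq:energy} is the maximum of $\sum_j\delta_{v,j}a_{\sigma(j)}$ over all listings $\sigma$ of the children of $v$. A maximum of linear functions is convex, so $E$ is convex and so is $Q$. Membership in $Q$ is tested by sorting. Equation~\eqref{eq:gaps} also gives $W_sa_o\le E\le W_na_o$ on $K$. Thus $Q$ lies in $[0,1/W_s]^m$, and for any fixed bridge it contains the cube
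\begin{equation*}
n-t\le mW_nx_t\le n-t+1,\qquad s\le t\le n.
\end{equation*}
These cubes supply the two balls, and Theorem 2 is proved for concave kernels. The set $Q$ is a deformation of Stanley's order polytope \cite{Stanley}, and the convexity of $E$ is an instance of Lov\'asz's extension of a submodular function \cite{Lovasz}.

For a \emph{convex} kernel, $Q$ need not be convex, and we pass messages along the tree instead. Take $1/\eps$ to be an integer and at least $10$. Errors of order $\eps$ are absorbed at the end by rescaling $\eps$. Put the ages on a geometric grid,
\begin{equation}
y_\ell=\frac{\eps}{W_n}\,\rho^{\ell-1}\quad(\ell\ge1),\qquad y_0=0,\qquad\rho=1+\frac{\eps}{m^2}.
\end{equation}
Let $M$ be the least integer with $y_{M+1}\ge m/(\eps W_s)$. It is polynomial in the input length and $1/\eps$. Give each of the $m$ variables a \emph{level} $\ell_i\in\{1,\dots,M\}$, with no child above its parent, and replace Eq.~\eqref{eq:integral} by the sum over all such assignments,
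\begin{equation}
\widetilde Z=\sum_{(\ell_i)}e^{-E((y_{\ell_i})_i)}\prod_i(\rho-1)y_{\ell_i}.
\label{eq:grid}
\end{equation}

This sum factorizes over the tree. Let $c_v(\lambda)$ be the number of children of $v$ at level $\lambda$ or higher. On the grid, $a_{v,j}$ is the sum of $y_\lambda-y_{\lambda-1}$ over the $\lambda\ge1$ with $c_v(\lambda)\ge j$. Also, with $z_+=\max(z,0)$,
\begin{equation*}
\sum_{j\le c}\delta_{v,j}=c\,\delta_{v,1}+\sum_{k\ge1}(\delta_{v,k+1}-\delta_{v,k})(c-k)_+.
\end{equation*}
It follows that
\begin{equation}
e^{-E}=\prod_iu_i(\ell_i)\prod_{v,\lambda,k}\theta_{v\lambda k}^{\,(c_v(\lambda)-k)_+},
\qquad
\theta_{v\lambda k}=e^{-(y_\lambda-y_{\lambda-1})(\delta_{v,k+1}-\delta_{v,k})}.
\label{eq:factors}
\end{equation}
Here $k\ge1$ is less than the number of children of $v$, $u_o(\ell)=e^{-W_sy_\ell}$, and $u_i(\ell)=e^{-\delta_{v,1}y_\ell}$ for a child $i$ of $v$. Convexity of $f$ ensures that every $\theta_{v\lambda k}\le1$.

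For each node $v$ and level $h$, define the message
\begin{equation}
F_v(h)=\sum_{\substack{1\le\ell_i\le h\\ i\text{ a child of }v}}\ \prod_i\big[(\rho-1)y_{\ell_i}u_i(\ell_i)F_i(\ell_i)\big]\prod_{\lambda,k}\theta_{v\lambda k}^{\,(c_v(\lambda)-k)_+},
\label{eq:message}
\end{equation}
with $F_v=1$ if $v$ has no children. By induction, $F_v(h)$ sums over the levels of all descendants of $v$ when $v$ has level $h$. Hence
\begin{equation}
\widetilde Z=\sum_{h=1}^M(\rho-1)y_hu_o(h)\prod_{v\in S}F_v(h).
\label{eq:top}
\end{equation}
The algorithm evaluates the $nM$ messages from the leaves inward and returns Eq.~\eqref{eq:top}.

Its correctness rests on two facts, both proved in the Supplemental Material. First, $\widetilde Z=(1+\Ord(\eps))Z_S$, and this remains true after the $u$'s and $\theta$'s are replaced by rationals in $(0,1]$ of polynomial length (Lemma 1). Second, although Eq.~\eqref{eq:message} has exponentially many terms at a hub, it has an approximation scheme once the children's messages are given (Lemma 2). This is where (M) enters.

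Evaluate each message to within a factor $e^{\pm\eps/n}$ of the value determined by the stored messages of its children, with failure probability $1/(4nM)$. Every term of Eq.~\eqref{eq:message} is positive and contains exactly one message from each child. By induction, the error in $\log F_v(h)$ is at most $\eps/n$ times the number of nodes in the subtree of $v$. The error in $\log\widetilde Z$ is therefore at most $\eps$.

The numbers also stay short. Each exact message is a sum of at most $M^n$ products of polynomially many rationals of polynomial length, so $|\log F_v(h)|$ is polynomially bounded. The required accuracy lets us store only $\Ord(\log(n/\eps))$ significant digits of each estimate. All calls to Lemma 2 thus have inputs of polynomial length, and a failed run that exceeds these bounds is stopped. This completes the proof of Theorem 2.

Theorem 2 gives guarantees for each of the tasks considered in Ref.~\cite{CSY}, within this class of kernels. Part (b) reconstructs arrival times, and part (a) interpolates between snapshots. The scheme for $L$ evaluates the likelihood of any exponent, and the Bayes factor between any two concave or convex kernels. Both shapes matter for data, since the exponents fitted in Ref.~\cite{CSY} include a negative one, one just below one, and one above one.

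In summary, polynomial-time inference on a growing tree does not require equally probable histories. The polynomials in Theorem 2 have high degree, especially for convex kernels, and we make no claim that these algorithms are practical as they stand. For concave kernels the posterior density of the ages, given the first edge, is log-concave, which makes it a natural target for faster samplers. We leave open whether kernels that are neither concave nor convex admit an approximation scheme.

\clearpage
\begin{center}
\textbf{\large Inference for growing trees with nonlinear attachment: Supplemental Material}
\end{center}

\section*{DETAILED PROOFS FOR CONVEX KERNELS}

We prove here the two facts used in the message-passing algorithm. We first bound the error made by the grid, and then explain how to evaluate a single message.

\subsection*{Accuracy of the grid}

\noindent\textbf{Lemma 1.} \emph{The sum in Eq.~\eqref{eq:grid} satisfies $(1-2\eps)Z_S\le\widetilde Z\le e^\eps Z_S$. The factors $u$ and $\theta$ in Eq.~\eqref{eq:factors} can be replaced, in polynomial time, by rationals in $(0,1]$ in a way that changes $\widetilde Z$ by $\Ord(\eps Z_S)$.}
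\medskip

For $a$ in the box $[y_1,y_{M+1})^m$, let $\bar a$ be the result of rounding each coordinate down to the grid. The cell $[y_\ell,y_{\ell+1})$ has length $(\rho-1)y_\ell$, so
\begin{equation}
\widetilde Z=\int_\Omega e^{-E(\bar a)}\,da,\qquad\Omega=\{a\in[y_1,y_{M+1})^m:\bar a\in K\}.
\end{equation}
The energy is nondecreasing in every coordinate, because order statistics are nondecreasing and its coefficients are positive.

For the lower bound, note that $\Omega$ contains the part of $K$ inside the box, and that $E(\bar a)\le E(a)$. So it suffices to show that the density $e^{-E}/Z_S$ puts mass at most $2\eps$ outside the box. The smallest age is exponential with rate $W_n$, so it is below $y_1$ with probability at most $\eps$. The largest age is a sum of $m$ gaps and has mean at most $m/W_s$. By Markov's inequality, it reaches $y_{M+1}$ with probability at most $\eps$.

For the upper bound we must account for points of $\Omega$ at which a child is slightly older than its parent. Let $h_i\le m-1$ be the distance of node $i$ from $S$, with $h_o=0$, and define a linear map $D$ by $(Da)_i=\rho^{-1-h_i}a_i$. Let $a\in\Omega$. Then $Da\le\bar a$ in every coordinate. If $i$ has parent $v$, then $a_i\le\rho\bar a_i\le\rho\bar a_v\le\rho a_v$, so $Da\in K$. Therefore
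\begin{equation}
\widetilde Z\le\int_\Omega e^{-E(Da)}\,da\le\frac{Z_S}{\det D}\le\rho^{m^2}Z_S\le e^\eps Z_S.
\end{equation}

Some of the factors $u$ and $\theta$ may be too small to write down. Put $\xi=\eps(W_ny_{M+1})^{-m}<1$, and replace every factor smaller than $\xi$ by $\xi$. All factors are at most one, so a term of $\widetilde Z$ that changes is afterwards at most $\xi$ times the volume of its cell. The total increase is at most
\begin{equation*}
\xi\,y_{M+1}^m=\eps W_n^{-m}\le\eps Z_S,
\end{equation*}
since any one bridge contributes at least $W_n^{-m}$ to $Z_S$.

Each term contains at most $m+Mn^2$ factors $u$ and $\theta$, counted with multiplicity. Rounding each of them down to a rational, with relative error at most $\eps/(m+Mn^2)$, changes the sum by a relative amount at most $\eps$. As $\log(1/\xi)$ is polynomially bounded, these rationals can be computed in polynomial time. This proves Lemma 1.

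\subsection*{The sum at a single node}

A message has the following form. There are $d$ children, and child $i$ chooses a level $\ell_i\in\{1,\dots,h\}$ with positive rational weight $\mu_i(\ell_i)$. Let $c(\lambda)$ be the number of children with $\ell_i\ge\lambda$. There are also $g$ penalties, each specified by positive integers $\lambda_b,k_b$ and a rational $\theta_b\in(0,1]$. We number them so that $\lambda_1\ge\dots\ge\lambda_g$.

\medskip\noindent\textbf{Lemma 2.} \emph{There is an approximation scheme for}
\begin{equation}
F=\sum_{\ell_1,\dots,\ell_d}\ \prod_{i=1}^d\mu_i(\ell_i)\prod_{b=1}^g\theta_b^{\,(c(\lambda_b)-k_b)_+}.
\label{eq:hub}
\end{equation}

We reduce Eq.~\eqref{eq:hub} to what we call a \emph{selection problem}. In such a problem, a finite set of elements is partitioned into $\nu$ \emph{rows}, and each element has a positive rational weight. Some sets of elements carry nonnegative integer \emph{capacities}. These sets form a laminar family, meaning that any two of them are nested or disjoint. A \emph{selection} takes exactly one element from each row and exceeds no capacity. Its weight is the product of the weights of its elements. The task is to find the total weight of all selections, given that at least one exists.

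\emph{Step 1: selection problems have an approximation scheme.} Suppose first that all weights equal one. The sets with one element in each row are the bases of a partition matroid. The sets of size at most $\nu$ that respect the capacities are the independent sets of a laminar matroid, whose rank is $\nu$ because a selection exists. The selections are exactly the common bases of these two matroids, so (M) applies.

General weights are removed by a path-counting device in the manner of Valiant \cite{Valiant}. Multiply all weights by a common denominator, which scales the total by a known factor. Place a capacity $\nu$ on the set of all original elements, which changes nothing.

For each original element $x$, of integer weight $w$, build an acyclic directed multigraph with exactly $w$ paths from a source to a sink. Begin with one arc from the source to a new vertex. For each binary digit of $w$ after the leading one, add a vertex that receives two arcs from the previous vertex, and one arc from the source if the digit is $1$. The last vertex is the sink. Make every arc a new element, and put the arcs that leave the source into the row of $x$, in place of $x$. For each vertex $z$ other than the source, add
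\begin{itemize}
\item a new element $z^\circ$;
\item a new row, consisting of $z^\circ$ and the arcs that leave $z$, or of $z^\circ$ and $x$ if $z$ is the sink;
\item a new set of capacity one, consisting of $z^\circ$ and the arcs that enter $z$.
\end{itemize}
Finally, set all weights to one.

The new capacity sets and the set of original elements together partition the ground set, so the family is still laminar. Their capacities add up to the new number of rows, so every selection fills each of them exactly. At each vertex $z$ other than a source, then, a selection takes either $z^\circ$ alone, or one entering arc and one leaving arc, where $x$ counts as an arc leaving the sink. The graph is acyclic and at most one selected arc leaves the source. Hence either neither $x$ nor any arc of its graph is selected, or $x$ is selected along with one of the $w$ paths.

The selected original elements therefore form a selection of the original problem. Conversely, the number of ways to extend an original selection equals its weight. The new problem has polynomial size, which completes Step 1.

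\emph{Step 2: capacities can imitate the penalties.} For each child $i$, make a row with elements $(i,1),\dots,(i,h)$, where $(i,\ell)$ has weight $\mu_i(\ell)$. Fix an integer $J\ge d^2$. For each penalty $b$, add $2J$ rows of two elements each, the first of weight $1$ and the second of weight $\theta_b$. Let $X_b$ be the set of these first elements and $X_b'$ the set of second elements. Give $X_b$ capacity $J$, and give capacity $k_b+(2b-1)J$ to
\begin{equation}
Y_b=\{(i,\ell):\ell\ge\lambda_b\}\ \cup\ X_b\ \cup\ \bigcup_{b'<b}(X_{b'}\cup X'_{b'}).
\end{equation}
The sets $Y_b$ increase with $b$, and the sets $X_b$ are pairwise disjoint. Each $X_b$ lies in $Y_{b'}$ for $b'\ge b$ and is disjoint from it for $b'<b$. So the family is laminar.

Fix the levels of the children, and suppose that $J-j$ elements are taken from $X_b$. The capacity of $X_b$ says that $j\ge0$. Exactly $c(\lambda_b)+(J-j)+2J(b-1)$ elements are taken from $Y_b$, so its capacity says that $j\ge c(\lambda_b)-k_b$. The choices for different penalties are thus independent, and they can always be made because $J\ge d$. Penalty $b$ contributes the factor $\theta_b^JT_b(r)$, where $r=(c(\lambda_b)-k_b)_+\le d$ and
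\begin{equation}
T_b(r)=\sum_{j\ge r}\beta_j\theta_b^{\,j},\qquad\beta_j=\binom{2J}{J+j}.
\end{equation}

We claim that
\begin{equation}
1-\frac{3d}{\sqrt J}\ \le\ \frac{T_b(r)}{\theta_b^{\,r}\,T_b(0)}\ \le\ 1.
\label{eq:ratio}
\end{equation}
The middle expression is the average of $\beta_{j+r}/\beta_j$ over $0\le j\le J$, with weights proportional to $\beta_j\theta_b^{\,j}$. Since $\beta_{j+1}/\beta_j=1-(2j+1)/(J+j+1)$, we have
\begin{equation}
1-\frac{r(2j+r)}J\le\frac{\beta_{j+r}}{\beta_j}\le1.
\end{equation}
This also holds when $j+r>J$, as the left side is then negative. The average of $j$ increases with $\theta_b$. At $\theta_b=1$, the symmetry and variance of the binomial distribution give $\langle j^2\rangle\le J/2$. Hence $\langle j\rangle\le\sqrt J$ for all $\theta_b\le1$, and Eq.~\eqref{eq:ratio} follows from $r\le d\le\sqrt J$.

If $g=0$, then $F$ is a product of $d$ explicit sums. Otherwise take $J=\lceil3dg/\eps\rceil^2$. By Eq.~\eqref{eq:ratio}, the total weight of the selections, divided by the exactly computable number $\prod_b\theta_b^JT_b(0)$, lies between $(1-\eps)F$ and $F$. The selection problem has polynomial size, so Step 1 proves Lemma 2.

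\section*{COMPARISON WITH REWEIGHTED UNIFORM SAMPLING}

The method of Ref.~\cite{CSY} draws uniform histories and weights them by $P(G,H)$. The mean of these weights, multiplied by the number of histories, is an unbiased estimate $\widehat L$ of $L$. We show that for nonlinear kernels the samples can miss almost all of the posterior.

Call a branch of $G$ a \emph{fork} if it has four nodes $\mathsf r,\mathsf x,\mathsf y,\mathsf z$ and edges $\mathsf{rx},\mathsf{ry},\mathsf{yz}$, and is joined to the rest of the tree by a single edge at $\mathsf r$.

\medskip\noindent\textbf{Theorem 3.} \emph{Fix $\alpha>0$ and a concave or convex kernel with $f(1)+f(3)\ne2f(2)$. There is a $c>0$ such that the following holds for all large $n$. If $G$ has at least $\alpha n$ disjoint forks and $W_n\le n/\alpha$, then some set $\mathcal A$ of histories has posterior probability at least $1-e^{-2cn}$ and uniform probability at most $e^{-2cn}$. If at most $e^{cn}$ uniform histories are drawn, then with probability at least $1-2e^{-cn}$ none of them lies in $\mathcal A$ and $\widehat L\le e^{-cn}L$.}
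\medskip

The kernel $k^\gamma$ qualifies for all $\gamma\notin\{0,1\}$, by strict concavity or convexity. A path with a fork hung from each node is a suitable tree, and has maximum degree three. For $0<\gamma<1$, the trees that the model itself produces also qualify with probability tending to one. Indeed $W_n\le2n$, and every finite rooted tree has a positive limiting frequency among the subtrees of descendants \cite{RTV}.

To prove the theorem, condition on the first edge, and ignore those of the given forks that meet it. There are at most two. All the bounds below are uniform in this edge. In each remaining fork $\mathsf r$ arrives first, and the other nodes follow in one of the orders $\mathsf{xyz}$, $\mathsf{yxz}$, or $\mathsf{yzx}$. Give these orders the scores $0$, $\sigma$, and $-\sigma$, where $\sigma$ is the sign of $\delta_1-\delta_2=2f(2)-f(1)-f(3)$.

Within the three time slots occupied by $\mathsf x,\mathsf y,\mathsf z$, any one of these orders can replace any other. Under the uniform distribution, the scores of the forks are therefore independent with mean zero.

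Under the posterior, use the ages of Eq.~\eqref{eq:integral} with the first edge as the seed. Condition on all ages except those of the nodes $\mathsf x,\mathsf y,\mathsf z$ of the remaining forks. By Eq.~\eqref{eq:energy}, the forks are then independent. If the three sorted ages in a fork are $b_1\ge b_2\ge b_3$, their contribution to the energy in the last two orders is
\begin{equation}
E_{\mathsf{yxz}}=\delta_1b_1+\delta_2b_2+\delta_1b_3,\qquad
E_{\mathsf{yzx}}=\delta_1b_1+\delta_1b_2+\delta_2b_3.
\end{equation}
The difference $E_{\mathsf{yzx}}-E_{\mathsf{yxz}}=(\delta_1-\delta_2)(b_2-b_3)$ has sign $\sigma$. The conditional mean score is thus
\begin{equation}
\frac{\int\big|e^{-E_{\mathsf{yxz}}}-e^{-E_{\mathsf{yzx}}}\big|\,db}{\int\big(e^{-E_{\mathsf{xyz}}}+e^{-E_{\mathsf{yxz}}}+e^{-E_{\mathsf{yzx}}}\big)\,db},
\end{equation}
where $E_{\mathsf{xyz}}=E_{\mathsf{yxz}}$ and both integrals run over $a_{\mathsf r}\ge b_1\ge b_2\ge b_3\ge0$. The numerator is positive and increases with $a_{\mathsf r}$. The denominator is bounded because $\delta_1,\delta_2>0$. So the mean is never negative, and it is at least some constant $\kappa>0$ whenever $a_{\mathsf r}\ge\alpha^2/8$.

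Given the history, the gaps between consecutive ages are independent exponential variables with rates at most $W_n$. The number of ages below $\alpha^2/8$ is therefore dominated by a Poisson variable of mean $\alpha^2W_n/8\le\alpha n/8$. Except with exponentially small probability, it is at most $\alpha n/4$. In that case, for large $n$, at least $\alpha n/2$ forks have $a_{\mathsf r}\ge\alpha^2/8$, and the conditional mean of the total score is at least $\kappa\alpha n/2$.

Let $\mathcal A$ be the set of histories with total score at least $\kappa\alpha n/4$. Hoeffding's inequality, applied under each of the two distributions, gives the stated probabilities of $\mathcal A$ for some $c>0$.

A union bound now shows that $e^{cn}$ or fewer uniform samples all miss $\mathcal A$, except with probability at most $e^{-cn}$. The samples outside $\mathcal A$ contribute $L\,\pi(\mathcal A^{\mathrm c})\le e^{-2cn}L$ to the expectation of $\widehat L$. By Markov's inequality, their contribution to $\widehat L$ exceeds $e^{-cn}L$ with probability at most $e^{-cn}$. This proves Theorem 3.

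\end{document}
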